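\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

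\title{Wave packet rigidity of compressed modes\\ in three-dimensional metals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider the compressed modes problem, the minimization of $\tr(X^THX)+\mu\|X\|_1$ on the Stiefel manifold. Here $H$ is a periodic Hamiltonian on the three-dimensional lattice, with a smooth symbol and a regular Fermi surface $S$. The volume tends to infinity at fixed density, and then $\mu$ tends to zero. We prove a rigidity theorem for global minimizers. Near a point of $S$ with positive Gaussian curvature, and at most dyadic scales $R\le\mu^{-1/2}$, most wave packets of length $R$ and width $\sqrt R$ are close to combinations of a bounded number of columns of $X$. At these scales, a fraction of order $1/R$ of the columns contain a needle of this shape. The same holds for every feasible point whose excess over the ground state energy is optimal up to a constant factor. For this larger class the statement fails at points of negative curvature. For one band and a strictly convex $S$, we also show that the optimal excess per cell equals, up to absolute constant factors, $\mu\log(1/\mu)$ times the affine surface area of $S$.

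\section{Introduction}

Much of nonsmooth optimization on Riemannian manifolds was developed to solve the problem
\begin{equation}\label{problem}
\left\{\begin{aligned}
\min_{X\in\R^{n\times r}}\ &\tr(X^THX)+\mu\|X\|_1,\\
\text{s.t. }\ &X^TX=I_r,
\end{aligned}\right.
\end{equation}
where $H$ is symmetric and $\|X\|_1=\sum_{i,j}|X_{ij}|$. Deng and Peng \cite{DP} proposed the manifold inexact augmented Lagrangian method (MIALM) for a class containing \eqref{problem}. They showed that its limit points are global minimizers if the subproblems are solved globally with vanishing tolerance. This leaves the question of what those minimizers look like.

The usual picture is a family of similar localized bumps. The one-dimensional objective values $2.167$, $4.334$, $6.500$ reported in \cite{DP} for $r=2,4,6$ agree with it, and the shift-orthogonal model of \cite{BYC} imposes it from the start. We show that a three-dimensional metal forces a very different structure. The two applications in \cite{DP} give the following examples on the grid $\Lambda_L=(\Z/L\Z)^3$. Adding a multiple of the identity to $H$ does not change the minimizers, so the Fermi level is placed at $0$.

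\begin{example}[Compressed modes in physics]\label{ex-cm}
$H=-\frac12\Delta+V-E_F$, where $\Delta$ is a discrete Laplacian and $V$ is periodic, with $m$ nodes in each cell of $\Lambda_L$. For free electrons, $m=1$ and the symbol is $\sum_{j=1}^3(1-\cos2\pi\xi_j)-E_F$.
\end{example}

\begin{example}[Sparse principal component analysis]\label{ex-pca}
$H=E_F-\Sigma$, where $\Sigma$ is the covariance matrix of a stationary random field on $\Lambda_L$ with a smooth spectral density.
\end{example}

Let $\cE(X)\ge0$ be $\tr(X^THX)$ minus the sum of the $r$ smallest eigenvalues of $H$. Problem \eqref{problem} is the minimization of the \emph{excess}
\[
G_\mu(X)=\cE(X)+\mu\|X\|_1 .
\]
We assume that the symbol is smooth and that the Fermi surface $S$ is regular, with Gaussian curvature $\cK\not\equiv0$. We let $L\to\infty$ at fixed density, and then $\mu\to0$. There are three results.

\begin{enumerate}
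\item[1)] \emph{Rigidity} (Theorem \ref{thm-rigid} and Corollary \ref{cor-needle}). Fix a small patch of $S$ on which $\cK>0$. Choose a random wave packet just inside this patch, with length $R$ and width $\sqrt R$, where $R\le\mu^{-1/2}$ is a random dyadic scale. If $G_\mu(X)$ is optimal up to a constant factor, then the packet is typically close to the span of a bounded number of columns of $X$. At most scales, about $r/R$ columns contain such a needle, directed along the Fermi velocity. This is the main result. The $\ell_1$ penalty knows nothing of distances, scales or directions, yet it forces a structure of curvelet type.
\item[2)] \emph{Failure at saddle points} (Theorem \ref{thm-saddle}). On a patch where $\cK<0$, there are feasible points, optimal up to a constant factor, whose columns all have arbitrarily small overlap with the long packets.
\item[3)] \emph{The optimal value} (Theorem \ref{thm-value}). It is comparable to $L^3\mu\log(1/\mu)$ times the affine surface area
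\[
\cA=\int_S|\cK|^{1/4}\,d\sigma .
\]
The constants depend only on the number of bands and on the multiplicity of the Gauss map, if that is finite. They are absolute for one band and a strictly convex $S$.
\end{enumerate}

The logarithm has a simple source. The states at distance about $1/R$ from $S$ form a fraction $1/R$ of all states, and a unit vector spread over a needle has $\ell_1$ norm about $R$. Each dyadic scale therefore costs the same. The point of the rigidity theorem is that no essentially different arrangement achieves this cost.

Section \ref{sec-rel} reviews earlier work and Section \ref{sec-pre} fixes the setting. Section \ref{sec-con} constructs feasible points. Section \ref{sec-an} proves the three theorems, Section \ref{sec-app} gives consequences, and Section \ref{sec-end} concludes.

\section{Related works}\label{sec-rel}

Methods for \eqref{problem} include the splitting method of Lai and Osher \cite{LO}, the proximal gradient method of Chen et al.\ \cite{CMSZ}, and MIALM \cite{DP}. He et al.\ \cite{HLQP} obtained an oracle bound and convergence of the whole sequence for a proximal linearization method. Unless global subproblem solutions are assumed, these guarantees concern stationary points. Li and Xia \cite{LX} proved that the continuous relaxation of sparse PCA is NP-hard.

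Ozoli\c{n}\v{s} et al.\ \cite{OLCO} introduced compressed modes. Barekat \cite{Bar} proved their consistency on a fixed domain. His comparison with eigenvectors gives $\min G_\mu\le\mu r\sqrt n$, which is not proportional to the volume. Barekat, Caflisch and Osher \cite{BCO} estimated the size of the supports. We know of no earlier description of the shapes of the minimizers for a metal in large volume.

Evenbly and White \cite{EW} and Haegeman et al.\ \cite{HSW} approximated Fermi seas by wavelets, in one dimension and for flat Fermi surfaces. Hughes, Israel and Mayeli \cite{HIM} constructed localized frames on balls. Olshausen and Field \cite{OF} found numerically that sparse coding of images produces oriented multiscale filters. Our packets come from the parabolic decomposition of Fefferman \cite{Fef}, whose scaling is also that of curvelets \cite{CD}. Affine surface area is known to govern the approximation of convex bodies by polytopes \cite{Gru}.

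Several tools below are borrowed. The construction uses Meyer's wavelets \cite{Mey} and a variant of the folding of Coifman and Meyer \cite{CM}. Lemma \ref{lem-kernel} is the kernel estimate of Tomas \cite{Tom}. Proposition \ref{prop-synth} follows the usual route to refined Strichartz inequalities \cite{BV}, through the Whitney decomposition of Tao, Vargas and Vega \cite{TVV} and Tao's bilinear restriction theorem \cite{Tao}.

\section{Preliminaries}\label{sec-pre}

\subsection{Periodic Hamiltonians}

Let $\T^3=\R^3/\Z^3$ and $\check g(x)=\int g(\xi)e^{2\pi ix\cdot\xi}d\xi$. A smooth $m\times m$ matrix function on $\T^3$, called a symbol, acts on functions $\Lambda_L\to\mathbb C^m$ by multiplying their Fourier coefficients. Its convolution kernel is the periodization of its inverse Fourier transform. Let $H$ have symbol $\widehat H$, so that $n=mL^3$.

\begin{assumption}\label{assum}\leavevmode
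\begin{itemize}
\item[A.] $\widehat H$ is $C^\infty$ and Hermitian, and $\widehat H(-\xi)=\overline{\widehat H(\xi)}$.
\item[B.] $\nabla\det\widehat H\neq0$ on $S=\{\det\widehat H=0\}$, and $S$ has a point where $\cK\ne0$.
\item[C.] $r=r_L$ satisfies $r/L^3\to\nu$, the average number of negative eigenvalues of $\widehat H(\xi)$ over $\T^3$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. By A, $H$ is real and symmetric. By B, near each point of $S$ there is a simple eigenvalue $\lambda(\xi)$ that vanishes on $S$, with $\nabla\lambda\ne0$ and a smooth unit eigenvector $u(\xi)$. We use orthonormal coordinates $(\xi',\xi_3)$, centered at that point, in which $S$ is a graph $\xi_3=h(\xi')$ with $\nabla h(0)=0$. They are oriented so that $\lambda<0$ exactly where the \emph{depth} $t=h(\xi')-\xi_3$ is positive.

The columns of a feasible $X$ are $X_i$, and $a_i=\|X_i\|_1$. Constants $c,C$ may depend on $\widehat H$ and on the chosen patches, unless they are called absolute. They do not depend on $\mu,L,R,X$, or on the parameters $\delta,\varepsilon,M$ below. The notation $o(1)$ refers to $L\to\infty$ with $\mu$ or $\delta$ fixed, and is uniform in $X$ and $\varepsilon$.

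\begin{lemma}\label{lem-occ}
Let $\Pi$ be the spectral projection of $H$ for $(-\infty,0)$, and let $\cD(X)=\tr H(XX^T-\Pi)$. Then $\cD(X)=\cE(X)+o(L^3)$. If $K$ has symbol $k\,uu^*$, where $k$ is real and $|k|\le A|\lambda|$, then
\[
|\tr K(XX^T-\Pi)|\le A\,\cD(X).
\]
\end{lemma}

\begin{proof}
The first claim holds because $\|H\|$ is bounded and $r-\tr\Pi=o(L^3)$. For the second, take a common orthonormal eigenbasis of $H$ and $K$, with eigenvalues $\lambda_j$ and $k_j$. Let $p_j\in[0,1]$ be the diagonal entries of $XX^T$ in this basis. Then $\cD(X)=\sum_j|\lambda_j|\,|p_j-1_{\lambda_j<0}|$, and the trace to be bounded is $\sum_jk_j(p_j-1_{\lambda_j<0})$.
\end{proof}

\subsection{Oscillatory integrals}

A \emph{patch} is a piece of $S$ that is the graph of $h$ over a small closed disc $D$, on which $\nabla h$ is injective and $\det\nabla^2h\ne0$. Put
\[
Ef(x)=\int_Df(\xi')e^{2\pi i(x'\cdot\xi'+x_3h(\xi'))}d\xi'.
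\]

\begin{lemma}[Stationary phase, {\cite[Section 7.7]{Hor}}]\label{lem-sp}
Let $f$ be smooth and supported in the interior of $D$. For $x_3\ne0$,
\[
|Ef(x)|\le \sup\big(|f|\,|\det\nabla^2h|^{-1/2}\big)\,|x_3|^{-1}+C_f|x_3|^{-2}.
\]
The first term may be omitted if $x$ is not normal to the patch at any of its points.
\end{lemma}

The next lemma is Tao's theorem for elliptic surfaces \cite[Theorem 1.1 and Section 9]{Tao}, after the parabolic rescaling of \cite{TVV}.

\begin{lemma}[Bilinear restriction]\label{lem-bil}
Let $\nabla^2h(0)$ be definite, let $p>5/3$, and let $D$ be small enough. There is $C$ such that the following holds for all $\theta>0$. If the supports of $f,g\in L^2(D)$ are at distance at least $\theta/2$, and their union has diameter at most $10\theta$, then
\[
\|Ef\,Eg\|_{L^p(\R^3)}\le C\theta^{2-4/p}\|f\|_2\|g\|_2 .
\]
\end{lemma}

We also use the sampling inequality. If $F$ has Fourier support in a unit cube, then
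\begin{equation}\label{sample}
\|F(\cdot-\gamma)\|_{\ell^q(\Z^3)}\le C\|F\|_{L^q(\R^3)}\qquad(\gamma\in\R^3,\ 1\le q\le\infty),
\end{equation}
with an absolute constant. It follows by writing $F$ as its convolution with a fixed modulated Schwartz function.

\subsection{Wave packets}

Fix once and for all smooth real functions $\chi$ and $\omega$ of $L^2$ norm one, supported in the unit disc of $\R^2$ and in $(1,2)$ respectively. Fix a patch and a closed square $Q_0$ in the interior of $D$. If $\cK>0$, take the patch so small that Lemma \ref{lem-bil} holds with $p=7/4$. Let $R_0$ be a large constant.

\begin{definition}[Wave packet]
For $R\ge R_0$, $\zeta\in Q_0$ and $y\in\Z^3$, the packet $\psi=\psi_{R,\zeta,y}$ is the inverse Fourier transform of
\[
R\,\chi\big(\sqrt R(\xi'-\zeta)\big)\,\omega(Rt)\,u(\xi)\,e^{-2\pi iy\cdot\xi}.
\]
\end{definition}

The substitution $\xi'=\zeta+R^{-1/2}\eta'$, $\xi_3=h(\zeta)+R^{-1/2}\nabla h(\zeta)\cdot\eta'+\eta_3/R$ turns $\chi\,\omega\,u$ into a bounded family in $C_c^\infty$. Hence, for every $k$,
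\begin{equation}\label{decay}
|\psi(y+x)|\le \frac{C_k}{R}\Big(1+\frac{|x_3|}R+\frac{|x'+x_3\nabla h(\zeta)|}{\sqrt R}\Big)^{-k}.
\end{equation}
So $\psi$ is concentrated on a tube of length $R$ and radius $\sqrt R$, normal to $S$. On $\Z^3$ it satisfies $\|\psi\|_2=1$, $\|\psi\|_\infty\le C/R$ and $\|\psi\|_1\le CR$. On $\Lambda_L$, the same letter denotes its periodization, which obeys these relations up to $o(1)$.

Let $d\fm$ be $R^{-1}d\zeta$ times counting measure in $y$. By Parseval's identity, on $\Z^3$ and on $\Lambda_L$,
\begin{equation}\label{frame}
\int|\langle v,\psi\rangle|^2d\fm=\langle P_Rv,v\rangle\le C\|v\|_2^2 .
\end{equation}
Here $P_R$ has symbol $p_R\,uu^*$, with $p_R=\omega(Rt)^2R\int_{Q_0}\chi(\sqrt R(\xi'-\zeta))^2d\zeta\le\omega(Rt)^2$.

\section{The proposed construction}\label{sec-con}

To apply a structure theorem to the minimizers, we need an upper bound of the right order for their excess. This requires exactly orthonormal columns, so a frame of packets is not enough. We first treat polytopes in frequency space, and then fill the Fermi sea with them.

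\subsection{Orthonormal systems on polytopes}

For $g\in C_c^\infty(\R^d)$ let $\|g\|_A=\|\check g\|_{L^1}$. This norm is submultiplicative. It is unchanged by invertible affine substitutions and by multiplication by $e_\gamma(\xi)=e^{-2\pi i\gamma\cdot\xi}$.

\begin{definition}[Lattice system]
A lattice system in a bounded open set $U\subset\R^d$ consists of finitely many $g_j\in C_c^\infty(U)$ and lattices $\Gamma_j$, such that all the functions $e_\gamma g_j$, $\gamma\in\Gamma_j$, are orthonormal. With $\rho_j=1/\operatorname{covol}\Gamma_j$, its \emph{density} is $\sum_j\rho_j$ and its \emph{cost} is $\sum_j\rho_j\|g_j\|_A$. Let $\kappa(U)$ be the infimum of the numbers $c$ such that, for every $\eta>0$, some system has density at least $|U|-\eta$ and cost at most $c$.
\end{definition}

Bessel's inequality, applied to functions supported in small balls, gives
\begin{equation}\label{bessel}
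\textstyle\sum_j\rho_j|g_j|^2\le1_U .
\end{equation}
Affine substitutions, tensor products and unions of systems give
\begin{equation}\label{rules}
\kappa(TU)=|\det T|^{1/2}\kappa(U),\qquad \kappa(U\times U')\le\kappa(U)\kappa(U'),\qquad \kappa(U)\le\textstyle\sum_j\kappa(U_j).
\end{equation}
In the last rule, the $U_j$ are countably many disjoint open subsets that fill $U$ up to a null set.

\begin{lemma}\label{lem-int}
$\kappa$ is finite for intervals, and hence for parallelepipeds.
\end{lemma}

\begin{proof}
Take a smooth real $1$-periodic $m_0$ with $m_0=1$ on $[-\frac16,\frac16]$ and $m_0(\xi)^2+m_0(\xi+\frac12)^2=1$. Put $m_1(\xi)=e^{-2\pi i\xi}m_0(\xi+\frac12)$. The map
\[
(f,g)\mapsto\sqrt2\big(m_0(\xi)f(2\xi)+m_1(\xi)g(2\xi)\big)
\]
is an isometry from $L^2(\T)^2$ into $L^2(\T)$. Iterating it in $f$ shows that the functions $e_\gamma g_j$, with $j\ge1$ and $\gamma\in2^j\Z$, are orthonormal on $(0,1)$, where
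\[
g_j(\xi)=2^{j/2}m_1(2^{j-1}\xi)\prod_{i=0}^{j-2}m_0(2^i\xi).
\]
Each $g_j$ vanishes near the integers. The smooth function $\vartheta=m_01_{[-1/3,1/3]}$ satisfies $\vartheta(\xi)m_0(2\xi)=\vartheta(2\xi)$. So for $j\ge2$ and $|\xi|\le\frac12$ we have $g_j(\xi)=2^{j/2}m_1(2^{j-1}\xi)\vartheta(2^{j-2}\xi)$. On $(0,1)$, the function $2^{-j/2}g_j$ is therefore a sum of affine substitutions of two fixed test functions, and $\|g_j\|_A\le C2^{j/2}$. The first $J$ generators have density $1-2^{-J}$ and cost at most $C\sum_j2^{-j/2}$.
\end{proof}

\begin{lemma}\label{lem-tri}
$\kappa$ is finite for triangles.
\end{lemma}

\begin{proof}
Let $Z=\{1<s<2,\ 0<t<s\}$. The sets $2^{-j}Z$, $j\ge1$, fill a triangle. By \eqref{rules} it suffices to show that $\kappa(Z)<\infty$.

Split $Z$ at $s=\frac32$ into a left part $Z_1$ and a right part $Z_2$, and let $\iota(s,t)=(3-s,1-t)$. Within the strip $1<s<\frac32$, consider
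\[
Z_1=\{0<t<s\},\quad \iota Z_2=\{s-2<t<1\},\quad B_1=\{0<t<1\},\quad B_2=\{s-2<t<s\}.
\]
The sets $B_1,B_2$ are parallelograms of total area $|Z|$. Let $\beta(t)$ be smooth, equal to $0$ for $t\le\frac13$ and to $\frac\pi2$ for $t\ge\frac23$. For $f\in C_c^\infty(B_1)$ and $g\in C_c^\infty(B_2)$ put
\[
W(f,g)=(f\cos\beta+g\sin\beta)+(-f\sin\beta+g\cos\beta)\circ\iota .
\]
The two terms lie in $C_c^\infty(Z_1)$ and $C_c^\infty(Z_2)$. Hence $W$ is an $L^2$ isometry, and $\|W(f,g)\|_A\le C(\|f\|_A+\|g\|_A)$.

Take lattice systems in $B_1,B_2$ with total density $\rho$ and total cost $c$. Their images under $W$ are orthonormal, but are not lattice orbits, because $\iota$ reverses $\gamma$. We restore periodicity as follows. For large $T$, let $f_1,\dots,f_J$ be the images of the functions with $|\gamma|_\infty\le T/2-\sqrt T$. As $T\to\infty$,
\[
J/T^2\to\rho,\qquad \limsup\, T^{-2}\textstyle\sum_a\|f_a\|_A\le Cc .
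\]
For $z\in\Z^2\setminus\{0\}$, the product $\langle e_{Tz}f_a,f_b\rangle$ is a sum of Fourier transforms of fixed test functions, evaluated at points $Tz\pm\gamma\pm\gamma'$. These points have norm at least $\sqrt T|z|_\infty$. Hence $\sum_{a,b}\sum_{z\ne0}|\langle e_{Tz}f_a,f_b\rangle|\to0$.

These products are the Fourier coefficients of the smooth periodic Hermitian matrix
\[
\mathcal G_{ab}(\xi)=T^{-2}\sum_{z\in\Z^2}(f_a\overline{f_b})(\xi+z/T),
\]
whose mean is $I$. By the binomial series, the sum of the absolute values of all Fourier coefficients of all entries of $\mathcal G^{-1/2}-I$ tends to zero. The functions $\tilde f_a=\sum_b(\mathcal G^{-1/2})_{ab}f_b$ lie in $C_c^\infty(Z)$, and the matrix formed from them in the same way is $I$. With the lattice $T\Z^2$ they form a lattice system. Its density tends to $\rho$, and its cost has upper limit at most $Cc$. Thus $\kappa(Z)\le C(\kappa(B_1)+\kappa(B_2))$.
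\end{proof}

\begin{proposition}\label{prop-poly}
Every open convex polytope $U\subset\R^3$ with at most $12$ facets satisfies $\kappa(U)\le C|U|^{1/2}$, with an absolute constant.
\end{proposition}

\begin{proof}
Split $\{0<\xi_1<\xi_2<\xi_3<1\}$ according to the number of coordinates below $\frac12$. This gives two copies of half the size and two triangular prisms. By iteration, the simplex is filled by prisms, $2^j$ of them of volume $C8^{-j}$ for each $j\ge1$. All triangular prisms are affinely equivalent, so the two lemmas and \eqref{rules} bound $\kappa$ of the simplex by $C\sum_j2^j8^{-j/2}<\infty$. Now divide $U$ into a bounded number of simplices and use \eqref{rules} again.
\end{proof}

\subsection{Decomposition of the Fermi sea}

Let $\II$ be the second fundamental form of $S$. A choice of a tangent basis $v_1,v_2$ at each point of $S$ is \emph{admissible} if the lengths are bounded and
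\begin{equation}\label{adm}
\max_{|z_1|,|z_2|\le1}|\II(z_1v_1+z_2v_2,\,z_1v_1+z_2v_2)|\le1,\qquad
|v_1\wedge v_2|^{-1/2}\le2|\cK|^{1/4}+\frac{\cA}{\operatorname{area}(S)} .
\end{equation}
Continuity is not required. For example, let $v_j$ be the principal direction of curvature $k_j$, with length $(2|k_j|+\eta)^{-1/2}$ for a small $\eta>0$.

Fix an admissible choice, and then a small $b$ with $1/(2b)\in\mathbb N$. Constants $C_b$ may depend on both. Given a small $\delta>0$, we build $X$ in four steps.

\medskip\noindent\emph{Step 1: cubes.} Tile $[0,\frac12]\times[0,1]^2$ by closed cubes $B$ of side $b$. These cubes and their negatives tile $\T^3$. On a cube that misses $S$, choose a smooth orthonormal frame of the negative spectral subspace of $\widehat H$. On a cube that meets $S$, do the same for the negative eigenvalues other than $\lambda$. Each frame vector, together with the interior of $B$, is called a \emph{piece}.

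\medskip\noindent\emph{Step 2: cells.} In a cube that meets $S$, use the coordinates and the basis $v_1,v_2$ of a point $\xi_B\in B\cap S$. Since $b$ is small, the first bound in \eqref{adm} holds for $\nabla^2h$ on $|\xi'|\le4b$, with $2$ in place of $1$.

For $s=s_0,s_0/2,s_0/4,\dots$, take nested grids of parallelograms $Q$ with sides $sv_1,sv_2$, and keep those that meet the projection of $B$. Here $s_0$ is so small that the diameters are at most $b$. Stop at the first $s$ with $s^2\le\delta$. Let $l_Q$ be the first order Taylor polynomial of $h$ at the center of $Q$, minus $s^2/2$. The Taylor remainder is at most $s^2/4$, so
\begin{equation}\label{minor}
h-\tfrac34s^2\le l_Q\le h-\tfrac14s^2\quad\text{on }Q .
\end{equation}
If $Q^+$ is the parent of $Q$, it follows that $0<l_Q-l_{Q^+}\le3s^2$ on $Q$. For a shift $\tau\in[0,2\delta]$, define the cell
\[
U_Q=\operatorname{int}\{\xi\in B:\ \xi'\in Q,\ l_{Q^+}(\xi')<\xi_3-\tau<l_Q(\xi')\},
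\]
with $l_{Q^+}=-\infty$ when $s=s_0$. Each cell, together with the eigenvector $u$, is also a piece.

\medskip\noindent\emph{Step 3: density.} The total volume $V(\tau)$ of the pieces is continuous in $\tau$. At $\tau=0$ the cells lie in $\{\lambda<0\}$, so $V(0)\le\nu/2$. At $\tau=2\delta$ they cover $B\cap\{\xi_3<h+\delta\}$ up to a null set, so $V(2\delta)>\nu/2$. Choose $\tau$ with $\nu/2<V(\tau)\le\nu/2+\delta^2$. By Proposition \ref{prop-poly}, choose in each piece $U$ a lattice system of cost at most $C|U|^{1/2}$, so that the total density $\rho$ satisfies $\nu/2<\rho\le V(\tau)$.

\medskip\noindent\emph{Step 4: columns.} If a piece has vector $v(\xi)$, its system gives functions $\phi(x)=(g_jv)^\vee(x-\gamma)$ on $\Z^3$. All these functions and their complex conjugates are orthonormal. Hence so are the real functions $\sqrt2\operatorname{Re}\phi$ and $\sqrt2\operatorname{Im}\phi$.

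Keep those with $\gamma\in[\sqrt L,L-\sqrt L]^3$, periodize them, and let them be the columns of $Y$. They come from finitely many Schwartz functions, so $Y^TY=I+O(L^{-k})$ for every $k$. There are $(2\rho+o(1))L^3>r$ of them. Let $X$ consist of any $r$ columns of $Y(Y^TY)^{-1/2}$. Each differs from a column of $Y$ by $O(L^{-k})$ for every $k$.

\begin{proposition}\label{prop-upper}
For small $\delta$ and large $L$, this feasible point satisfies
\[
\cE(X)\le C_b\delta^2L^3,\qquad \|X\|_1\le\big(C\sqrt m\,\cA\log(1/\delta)+C_b\big)L^3,
\]
where $C$ is absolute.
\end{proposition}

\begin{proof}
Both real functions obtained from $\phi$ have energy $\int|g_j|^2\langle\widehat Hv,v\rangle$. By \eqref{bessel} and $V(\tau)-\rho\le\delta^2$, the energy of $Y$ per unit volume is twice the sum of $\int_U\langle\widehat Hv,v\rangle$ over the pieces, up to $O(\delta^2)+o(1)$. The union of the cells in $B$ differs from $B\cap\{\lambda<0\}$ only where $|t|\le2\delta$. The integral of $|\lambda|$ over these sets is at most $C_b\delta^2$. Finally, at most $3\delta^2L^3$ columns are discarded, and each has energy at most $\|H\|$ in absolute value. This proves the first bound.

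The pieces of Step 1 and the cells with $s=s_0$ contribute at most $C_bL^3$ to $\|X\|_1$. Consider a later generation in a cube $B$, and put $w_B=|v_1\wedge v_2|$. It has at most $Cb^2/(s^2w_B)$ cells, each of volume at most $3s^4w_B$. Its cost is thus at most $Cb^2w_B^{-1/2}$, whatever $s$ is.

For small $b$, the surface balls of radius $b$ around the points $\xi_B$ have area at least $b^2$, and their overlap is bounded by an absolute constant. So \eqref{adm} and the continuity of $\cK$ give $\sum_Bb^2w_B^{-1/2}\le C\cA$. There are at most $\log(1/\delta)$ later generations.

It remains to convert cost into $\ell_1$ norm. Let $\chi_B$ be a fixed cutoff, rescaled to equal $1$ on $B$. The components of $u$ satisfy $\sum_a\|\chi_Bu_a\|_A\le C\|u(\xi_B)\|_1+O(b)\le C\sqrt m$ for small $b$. By \eqref{sample}, $\|\phi\|_1\le C\sqrt m\|g_j\|_A$. All constants $C$ in this proof are absolute.
\end{proof}

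\section{Analysis of the global minimizers}\label{sec-an}

\subsection{The optimal value}

Fix a real $w_-\in C_c^\infty(-2,-1)$ such that $w=\omega^2+w_-$ satisfies $\int w(s)\,ds=\int sw(s)\,ds=0$. Given a patch and a smooth cutoff $0\le\alpha\le1$ supported in the interior of $D$, let $K_R$ have symbol $\alpha(\xi')w(Rt)\,uu^*$.

\begin{lemma}\label{lem-kernel}
The entries of the inverse Fourier transform of this symbol at $x$ are bounded by
\[
C_1\sup_D|\det\nabla^2h|^{-1/2}R^{-2}+CR^{-3},
\]
where $C_1$ is absolute. The first term may be omitted if $x$ is not normal to the patch at any of its points.
\end{lemma}

\begin{proof}
Expand $uu^*=U_0(\xi')+tU_1(\xi')+O(t^2)$. The entries of $U_0$ are at most $1$ in modulus. With $w_1(s)=sw(s)$, the transform equals
\[
R^{-1}\widehat w(x_3/R)\,E(\alpha U_0)(x)+R^{-2}\widehat{w_1}(x_3/R)\,E(\alpha U_1)(x)+O(R^{-3}).
\]
The vanishing moments give $|\widehat w(s)|\le C\min(|s|,s^2)$ and $|\widehat{w_1}(s)|\le C|s|$. Now apply Lemma \ref{lem-sp}.
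\end{proof}

Let $N$ be the supremum of the number of points of $S\cap\{\cK\ne0\}$ with parallel normals. A strictly convex closed surface has $N=2$.

\begin{theorem}\label{thm-value}
Suppose Assumption \ref{assum} holds. There are absolute constants $c_0,C_0>0$ such that, for all sufficiently small $\mu$ and all $L\ge L_0(\mu)$,
\[
c_0N^{-1/2}\cA\le\frac{\min G_\mu}{L^3\mu\log(1/\mu)}\le C_0\sqrt m\,\cA .
\]
If $N=\infty$, the ratio still has a positive lower bound that depends on $\widehat H$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop-upper} with $\delta=\sqrt\mu$. We take $C_0$ large enough to serve for every admissible choice, once $\mu$ is small in terms of that choice.

By Vitali's covering theorem, there are finitely many disjoint small patches, with centers $\xi_j$ and cutoffs $\alpha_j$, such that the numbers $c_j=|\cK(\xi_j)|^{1/4}$ satisfy
\[
|\det\nabla^2h_j|\ge c_j^4/2\ \text{ on }D_j,\qquad \textstyle\sum_jc_j\int\alpha_j\ge\cA/2 .
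\]
Let $K$ be the sum of their operators $K_{R/c_j}$. For $R$ above a constant, the symbols have disjoint supports, so $\|K\|\le\|w\|_\infty$. Each $x\ne0$ is normal to at most $N$ of the patches. If $N=\infty$, use the number of patches in its place. Lemma \ref{lem-kernel} then bounds the entries of $K$ by $CNR^{-2}$ for large $L$. Therefore
\[
|\langle KX_i,X_i\rangle|\le C\min(1,Na_i^2/R^2)
\]
with an absolute $C$. Since $\int_0^\infty w=1$, we also have $\tr K\Pi\ge(\cA/(2R)-o(1))L^3$.

Let $X$ be a global minimizer. The upper bound gives $\cD(X)\le C\mu\log(1/\mu)L^3$. The scalar factor in the symbol of $K$ is at most $CR|\lambda|$. So Lemma \ref{lem-occ} gives $\tr KXX^T\ge\cA L^3/(4R)$ whenever $R\le\mu^{-1/3}$ and $\mu$ is small. Hence
\[
\cA L^3\le C\sum_i\min(R,Na_i^2/R)
\]
with an absolute $C$. Sum over dyadic $R$ in this range, and use $\sum_R\min(R,a^2/R)\le4a$.
\end{proof}

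\begin{definition}
For $M\ge1$, a feasible $X$ is \emph{$M$-efficient} if $G_\mu(X)\le ML^3\mu\log(1/\mu)$.
\end{definition}

Global minimizers are $M_0$-efficient, where $M_0=\max(1,C_0\sqrt m\,\cA)$. By Theorem \ref{thm-value}, efficiency with bounded $M$ is the same as optimality up to a constant factor.

\subsection{Rigidity at points of positive curvature}

The key estimate says that a superposition of packets with small coefficients is small in $\ell^{7/2}$. A single packet has norm of order $R^{-3/7}$ in that space. The exponent must be below the Stein--Tomas exponent $4$, at which many packets focused at one point would give no gain.

\begin{proposition}\label{prop-synth}
Let $\cK>0$ on the patch, $R\ge R_0$ and $0<\varepsilon\le1$. Let $c(\zeta,y)$ vanish for all but finitely many $y$, with $\|c\|_{L^2(\fm)}\le1$ and $|c|\le\varepsilon$. Then $F=\int c\,\psi\,d\fm$ satisfies
\[
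\|F\|_{\ell^{7/2}(\Z^3)}\le C\varepsilon^{3/49}R^{-3/7}.
\]
\end{proposition}

\begin{proof}
The factor $u(\xi)$ acts by convolution with a fixed summable kernel, so we may omit it. By \eqref{sample} we may work on $\R^3$. Put $p=7/4$. We estimate $\|F^2\|_p$.

For a dyadic subsquare $Q$ of $Q_0$, let $c_Q$ and $F_Q$ be obtained by restricting $\zeta$ to $Q$. The dual of \eqref{frame} gives $\|F_Q\|_2\le C\|c_Q\|_2$. The Fourier support of $F_Q$ has $1/R\le t\le2/R$, and lies over the $R^{-1/2}$-neighborhood of $Q$.

Let $A=4\varepsilon^{-3/7}$. Let $\theta_*$ be the smallest dyadic side that is at least $AR^{-1/2}$, or the side of $Q_0$ if there is none. Then $4R^{-1/2}\le\theta_*\le2AR^{-1/2}$. Write $Q\sim Q'$ if the squares have equal side and do not touch, while their parents touch. We have
\begin{equation}\label{whitney}
F^2=\sum_{\theta\ge\theta_*}\ \sum_{\substack{Q\sim Q'\\ \text{side }\theta}}F_QF_{Q'}+\sum_{\substack{Q,Q'\text{ touch or coincide}\\ \text{side }\theta_*}}F_QF_{Q'} .
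\end{equation}

For the first sum, slice by depth. This gives $F_Q(x)=\int e^{-2\pi ix_3t}Ef_t(x)\,dt$ with $\int\|f_t\|_2dt\le R^{-1/2}\|F_Q\|_2$. By Lemma \ref{lem-bil} and Minkowski's inequality,
\[
\|F_QF_{Q'}\|_p\le CR^{-1}\theta^{-2/7}\|c_Q\|_2\|c_{Q'}\|_2\qquad(Q\sim Q').
\]
Each $Q$ has a bounded number of partners. So the first sum has norm at most $CR^{-1}\theta_*^{-2/7}\le CA^{-2/7}R^{-6/7}$ when it is not empty.

In the second sum, the Fourier support of $F_QF_{Q'}$ lies over a square of side $C\theta_*$, centered at twice the center of $Q$. The doubles of these squares have bounded overlap. Let $T_j$ be smooth Fourier cutoffs in $\xi'$ that equal $1$ on the squares and vanish outside the doubles. The map $(g_j)\mapsto\sum_jT_jg_j$ is bounded from $\ell^1(L^1)$ to $L^1$ and from $\ell^2(L^2)$ to $L^2$. By interpolation it is bounded from $\ell^p(L^p)$ to $L^p$. Hence the $p$-th power of the norm of the second sum is at most
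\[
C\sum_Q\|F_Q\|_{7/2}^{7/2}\le C\max_Q\|F_Q\|_\infty^{3/2}\sum_Q\|c_Q\|_2^2 .
\]
By \eqref{decay}, $\sum_y|\psi_{R,\zeta,y}(x)|\le CR$, so $\|F_Q\|_\infty\le C\varepsilon\theta_*^2\le C\varepsilon A^2/R$. Altogether,
\[
\|F\|_{7/2}^2\le C\big(A^{-2/7}+(\varepsilon A^2)^{6/7}\big)R^{-6/7}\le C\varepsilon^{6/49}R^{-6/7}.\qedhere
\]
\end{proof}

Let $\cR$ be the set of scales $R=2^jR_0\le\mu^{-1/2}$, $j\ge0$. For a packet $\psi$ of scale $R$, its \emph{adapted columns} are those in
\[
I_\varepsilon(\psi)=\{i:\ |\langle X_i,\psi\rangle|\ge\varepsilon,\ \ \|X_i\|_1\le R/\varepsilon\}.
\]
There are at most $2\varepsilon^{-2}$ of them, by Bessel's inequality. Spans are taken over $\mathbb C$.

\begin{theorem}\label{thm-rigid}
Suppose Assumption \ref{assum} holds, and fix a sufficiently small patch with $\cK>0$. There is a constant $C$ such that the following holds for all sufficiently small $\mu$ and all $L\ge L_0(\mu)$. Let $X$ be $M$-efficient, for instance a global minimizer with $M=M_0$, and let $0<\varepsilon<1$. Choose $R\in\cR$, $\zeta\in Q_0$ and $y\in\Lambda_L$ independently and uniformly. Then $\psi=\psi_{R,\zeta,y}$ satisfies
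\begin{equation}\label{rigid}
\mathbb E\,\dist^2\big(\psi,\ \spn\{X_i:i\in I_\varepsilon(\psi)\}\big)\le C\left(M\varepsilon^{1/26}+\frac{\log\big(M\log(1/\mu)\big)}{\log(1/\mu)}\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $d_R$ be the mean of the squared distance at scale $R$, so that $d_R\le2$. Put
\[
b_i(R)=\int|\langle X_i,\psi\rangle|^2\,1_{i\notin I_\varepsilon(\psi)}\,d\fm .
\]
The total mass of $\fm$ is $|Q_0|L^3/R$. Since the columns are orthonormal,
\begin{equation}\label{split}
\frac{|Q_0|L^3}{R}\,d_R=\tr P_R(I-XX^T)+\sum_ib_i(R).
\end{equation}
We have $P_R=P_R\Pi$ and $p_R\le CR|\lambda|$. So the trace is at most $CR\,\cD(X)$ by Lemma \ref{lem-occ}. Set $A=\varepsilon^{-1/26}$, and divide the columns into three classes.

\medskip\noindent\emph{Case 1: $a_i\ge AR$.} By \eqref{frame}, $b_i(R)\le C$.

\medskip\noindent\emph{Case 2: $a_i<R/A$.} Choose the cutoff $\alpha$ equal to $1$ on a neighborhood of $Q_0$ that contains the $\xi'$-supports of all packets. Let $K_R^-$ have symbol $\alpha|w_-(Rt)|uu^*$. Then $P_R\le K_R+K_R^-$, and Lemma \ref{lem-kernel} gives
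\[
b_i(R)\le Ca_i^2/R^2+\langle K_R^-X_i,X_i\rangle .
\]
The last terms are nonnegative. Since $K_R^-\Pi=0$, their sum over all columns is at most $CR\,\cD(X)$, again by Lemma \ref{lem-occ}.

\medskip\noindent\emph{Case 3: $R/A\le a_i<AR$.} Here $a_i\le R/\varepsilon$, so $i\notin I_\varepsilon(\psi)$ means $|\langle X_i,\psi\rangle|<\varepsilon$. For $y\in[0,L)^3$ put
\[
c(\zeta,y)=\langle X_i,\psi\rangle\,1_{|\langle X_i,\psi\rangle|<\varepsilon},
\]
and form $F=\int c\,\psi\,d\fm$ on $\Z^3$. By \eqref{frame}, $\|c\|_{L^2(\fm)}\le C$. The number $b_i(R)$ is the inner product of the periodic extension of $X_i$ with $F$. By \eqref{decay}, the sites outside $[-L,2L)^3$ contribute $o(1)$. H\"older's inequality gives $\|X_i\|_{7/5}\le a_i^{3/7}$. Applying Proposition \ref{prop-synth} to $c/C$, we get
\[
b_i(R)\le C\|X_i\|_{7/5}\|F\|_{7/2}+o(1)\le C\varepsilon^{3/49}(a_i/R)^{3/7}+o(1).
\]

\medskip
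Let $\Phi(a_i,R)$ equal $R$, $a_i^2/R$ and $\varepsilon^{3/49}a_i^{3/7}R^{4/7}$ in Cases 1, 2 and 3 respectively. From \eqref{split} and $d_R\le2$,
\begin{equation}\label{onescale}
d_R\le CL^{-3}\sum_i\Phi(a_i,R)+\min\big(2,\ CR^2L^{-3}\cD(X)\big)+o(1).
\end{equation}
For a fixed column, the sum over the scales in each case is geometric. Therefore
\[
\sum_{R\in\cR}\Phi(a,R)\le Ca\big(A^{-1}+\varepsilon^{3/49}A^{4/7}\big)\le Ca\,\varepsilon^{1/26},
\]
because $\frac3{49}-\frac4{7\cdot26}>\frac1{26}$.

Efficiency gives $\sum_ia_i\le ML^3\log(1/\mu)$, and $\cD(X)\le2ML^3\mu\log(1/\mu)$ for large $L$. So the first terms in \eqref{onescale} sum to at most $CM\varepsilon^{1/26}\log(1/\mu)$. As $R^2\mu\le1$, the second terms sum to at most $C\log(M\log(1/\mu))$. Division by $|\cR|\ge c\log(1/\mu)$ gives \eqref{rigid}.
\end{proof}

The theorem can be read directly in terms of the entries of $X$. Call a column a \emph{$\Theta$-needle of scale $R$} if $R/\Theta\le\|X_i\|_1\le\Theta R$ and it has at least $R^2/\Theta$ entries of modulus at least $1/(\Theta R)$ in a single tube. The tube must have length $\Theta R$, radius $\Theta\sqrt R$, and an axis normal to the patch.

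\begin{corollary}\label{cor-needle}
In the setting of Theorem \ref{thm-rigid}, fix $M\ge1$ and $0<\eta<1$. There is $\Theta$, independent of $\mu$ and $L$, with the following property. If $\mu$ is small, $L\ge L_0(\mu)$ and $X$ is $M$-efficient, then for all but a fraction $\eta$ of the scales $R\in\cR$,
\[
\Theta^{-1}\,\frac rR\le\#\{\Theta\text{-needles of scale }R\}\le\Theta^2\,\frac rR .
\]
\end{corollary}

\begin{proof}
Choose $\varepsilon$, and then $\mu$, so small that \eqref{rigid} is at most $\eta/4$. Then $d_R\le\frac12$ for all but a fraction $\eta/2$ of the scales. At such a scale,
\[
\sum_i\int|\langle X_i,\psi\rangle|^21_{i\in I_\varepsilon(\psi)}\,d\fm\ge\frac{|Q_0|L^3}{3R}.
\]
By \eqref{frame}, at least $cL^3/R$ columns are adapted to some packet $\psi$ of scale $R$.

Such a column has $c\varepsilon R\le a_i\le R/\varepsilon$, because $\|\psi\|_\infty\le C/R$. By \eqref{decay}, $\psi$ has $\ell_2$ norm at most $\varepsilon/3$ outside a tube of the required form, if $\Theta$ is large. The entries of $X_i$ below $c\varepsilon/R$ contribute at most $\varepsilon/3$ to $\langle X_i,\psi\rangle$, because $\|\psi\|_1\le CR$. Hence the set $W$ of the remaining entries in the tube satisfies $\varepsilon/3\le\|\psi1_W\|_2\le C|W|^{1/2}/R$. This proves the lower bound.

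For the upper bound, note that $\sum_{R\in\cR}R\,\#\{i:a_i\ge R/\Theta\}\le2\Theta\|X\|_1\le CM\Theta r|\cR|$. Apply Markov's inequality with $\Theta\ge2CM/\eta$.
\end{proof}

\subsection{Failure of rigidity at saddle points}

At a saddle point, the linear maps that preserve $\II$ form a noncompact group. They change the shape of the cells without changing their cost.

\begin{theorem}\label{thm-saddle}
Suppose Assumption \ref{assum} holds, and fix a patch with $\cK<0$. For every $\varepsilon>0$ there are $R_1$ and $\mu_1>0$ with the following property. For $\mu\le\mu_1$ and all large $L$, some $M_0$-efficient $X$ satisfies $|\langle X_i,\psi\rangle|<\varepsilon$ for every column and every packet of the patch with $R_1\le R\le\mu^{-1/2}$. The constant $M_0$ does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Take a compact neighborhood of the patch and its negative, inside $\{\cK<0\}$. At each of its points choose tangent vectors $n_1,n_2$ of equal length, with $\II(n_j,n_j)=0$ and $\II(n_1,n_2)=\frac12$. They are bounded, and $|n_1\wedge n_2|^{-1/2}=\sqrt2|\cK|^{1/4}$. For any $A\ge1$, the vectors $v_1=An_1$ and $v_2=n_2/A$ satisfy \eqref{adm}. Use any admissible choice elsewhere, and run the construction with $\delta=\sqrt\mu$. The result is $M_0$-efficient for small $\mu$.

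Up to $o(1)$, each column is the periodization of a unit vector with Fourier support in $U\cup(-U)$, for some piece $U$. The Fourier support of $\psi$ lies within $2/R$ of $S$. For $R\ge R_1$, it therefore avoids the cubes that miss $S$. The other pieces of Step 1 belong to bands orthogonal to $u$. It remains to treat a cell $U$ of generation $s$ such that $\pm U$ meets this support.

By \eqref{minor}, the points of $U$ have depth at least $s^2/4-2\delta$. Since $\delta\le1/R$, this forces $s^2\le C/R$. In particular $s\ne s_0$ if $R_1$ is large. So $U$ has thickness at most $3s^2$, and it lies over a strip of width at most $Cs/A$. The Fourier support of $\psi$ has diameter at most $CR^{-1/2}$. Its intersection with $\pm U$ thus has volume at most
\[
CR^{-1/2}\cdot(s/A)\cdot s^2\le CA^{-1}R^{-2},
\]
where $C$ does not depend on $A$. The Fourier transform of $\psi$ is at most $CR$, so the overlap on $\Z^3$ is at most $CA^{-1/2}$. After periodization, all translates except one contribute $o(1)$ in total. Taking $A$ large completes the proof.
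\end{proof}

\section{Applications}\label{sec-app}

\subsection{Compressed modes in physics}

For free electrons with $0<E_F<1$, the symbol in Example \ref{ex-cm} has a positive definite Hessian on the closed Fermi sea. So $S$ is regular and strictly convex, with $\cK>0$ and $N=2$. Theorem \ref{thm-rigid} and Corollary \ref{cor-needle} apply to every small patch. Thus, for small $\mu$ and large $L$, each global minimizer contains needles in any prescribed open set of directions.

This limits every periodic ansatz, for any $H$ that satisfies Assumption \ref{assum} and has a point with $\cK>0$. Suppose that the columns of an $M$-efficient $X$ form full orbits under a group of translations of index $p$ in $\Lambda_L$. The set of needles of a given scale is invariant under this group. If it is not empty, it has at least $L^3/p$ elements. Corollary \ref{cor-needle} therefore gives, for fixed $M$ and $\eta>0$,
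\[
p\ge\mu^{-1/2+\eta}\qquad\text{for small $\mu$ and large $L$}.
\]

\begin{remark}
Start MIALM from a point with this symmetry, with a zero multiplier and a safeguard box whose bounds are the same for all entries. Use gradient steps with the polar retraction in the subproblems. Every operation then commutes with the row and column permutations that express the symmetry, so all iterates keep it. For fixed $p$, the ratio of their excess to the optimal excess tends to infinity as $L\to\infty$ and then $\mu\to0$. Such a run cannot meet the global hypothesis of \cite{DP}.
\end{remark}

\subsection{Sparse principal component analysis}

In Example \ref{ex-pca}, $S$ is the level set of the spectral density that separates the retained frequencies from the others. Suppose that it is regular, has positive curvature, and bounds a convex set of retained frequencies, of volume $\nu$. Then the optimal loadings contain oriented needles at most scales, even if the field has no preferred direction.

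By Theorem \ref{thm-value}, the excess is determined up to absolute factors by the shape of $S$ alone. The slope of the spectral density does not enter. The affine isoperimetric inequality \cite{Sch} gives $\cA\le(12\pi\nu)^{1/2}$, with equality for ellipsoids. Up to an absolute factor, ellipsoids are therefore the most expensive convex frequency sets of a given volume.

\section{Conclusions}\label{sec-end}

We described the global minimizers of \eqref{problem} for periodic three-dimensional metals with a regular Fermi surface, in large volume and for small $\mu$. Where the curvature is positive, most wave packets are close to bounded combinations of their columns. Where it is negative, optimality up to a constant factor does not force this structure. The order of the optimal value is governed by the affine surface area.

The rigidity concerns most scales and most packets, and a needle may have further entries outside its tube. We have not proved that the ratio in Theorem \ref{thm-value} has a limit, and $L_0(\mu)$ is not explicit. The shape of exact minimizers near saddle points remains open.

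\end{document}
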